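# Optimal No-regret Learning in First-price Auctions for Every Sequence of Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study repeated first-price auctions in which only the winning bid is announced and the highest competing bid is i.i.d. from an arbitrary unknown distribution. Han, Zhou and Weissman showed that the minimax regret is $\widetilde\Theta(\sqrt T)$ for the worst sequence of private values. We ask which sequences are hard, and determine the minimax regret of *every* sequence up to logarithmic factors and an additive constant. The answer is the root of an explicit equation built from the sequential ranks of the values and their local crowding. One deterministic online policy attains it on all sequences, and the lower bound holds even for a bidder who knows the whole sequence in advance.

The order of the values turns out to change the regret exponent. The same $T$ equally spaced values have regret $\widetilde\Theta(T^{1/3})$ in increasing order and $\widetilde\Theta(T^{1/2})$ in decreasing order, and every exponent in between occurs. Without censoring, all their orders have regret $\widetilde\Theta(T^{1/3})$. Values that follow a diffusively scaled random walk have regret $\widetilde\Theta(T^{2/5})$. With a different rank, the same formula covers minimum-bid-to-win feedback and full information.

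## 1 Introduction

A bidder in repeated first-price auctions must learn how far to shade her bids. When the exchange announces only the transaction price, she sees the highest other bid (HOB) only if she loses. Low bids therefore teach her more than high bids. Since her bids follow her private values, what she learns on cheap items can be reused on expensive ones, but not conversely. In display advertising these values drift with the audience and the age of a campaign, so the order in which they arrive could matter.

Han, Zhou and Weissman [HZW20] found such an effect in an abstraction of the auction, partially ordered contextual bandits. There, i.i.d. contexts allow $\widetilde O(\sqrt T)$ regret, while decreasing contexts can force $\Omega(T^{2/3})$. For the auction itself they proved that the minimax regret is $\widetilde\Theta(\sqrt T)$ under both i.i.d. and adversarial values. This suggests that the effect of order belongs to the abstraction alone. However, their lower bound for the auction uses just one sequence, $v_t\equiv1$. This leaves a natural question:

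> *What is the minimax regret of a given sequence of private values, and can it be attained without knowing the sequence?*

We answer both parts in the model of [HZW20], with no further assumption on the HOB distribution or the values.

### 1.1 Key Challenge

Regret below $\sqrt T$ usually comes from a margin condition, which says that near-ties between different bids are rare. We have no such assumption: at a single value, a continuum of bids may be optimal. Any gain must come from the fact that one HOB distribution cannot create large near-ties at many different values.

This has to be combined with censoring, which gives each value its own effective sample size. An arbitrary sequence can cluster at many scales, and its clusters can be interleaved in time. The policy must adapt to this online, and the lower bound must fit a family of HOB distributions to it.

### 1.2 Our Algorithms and Results

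Let $r_t$ be the number of $s\le t$ with $v_s\le v_t$. Let $k_t(x)$ be the largest $k$ such that at least $k$ of $v_1,\dots,v_t$ lie within $x/k$ of $v_t$. We show that the minimax regret of $v$ is, up to logarithmic factors and an additive constant, the positive root $\rho$ of
$$
\sum_{t=1}^T v_t^2\,\min\Big\{1,\frac{k_t(\rho)}{r_t}\Big\}=\rho^2 .
$$
The table lists some consequences, omitting logarithmic factors. Its first four rows are orders of the same $T$ equally spaced values in $[1/2,1]$.

| Private values | Winning bid only | Full information |
|---|---|---|
| increasing order | $T^{1/3}$ | $T^{1/3}$ |
| random order | $T^{1/3}$ | $T^{1/3}$ |
| $q$ decreasing sweeps | $T^{1/3}+\sqrt{T/q}$ | $T^{1/3}$ |
| decreasing order | $T^{1/2}$ | $T^{1/3}$ |
| random walk | $T^{2/5}$ | at most $T^{1/3}$ |

The policy places the lowest bid that the data have not refuted. The main new step in its analysis is a deterministic inequality that replaces a margin condition (Lemma 4). The lower bound plants independent pairs of atoms in the HOB distribution, at positions selected by a covering argument.

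### 1.3 Related Work

The closest work is [HZW20], which proves an $O(\sqrt T\log^3T)$ bound for all sequences. We take four ideas from it: the interval-splitting estimator, the harmonic sum that controls its variance, the use of monotonicity of the optimal bid, and lower bounds that charge information to regret. The sum $\sum_t1/r_t$ appears in its Lemma 3 as a tool for upper bounds. Our equation is a smoothed version of that sum. Wen, Han and Zhou [WHZ24] study the abstract bandit problem for general feedback graphs, in the worst case over classes of context sequences.

Rates below $\sqrt T$ are known with uncensored HOBs and further assumptions. Achddou, Cappé and Garivier [ACG21] obtain $O(T^{1/3+\epsilon})$ for one unknown mean value and a regular log-concave HOB distribution. Kumar, Schneider and Sivan [KSS24] obtain $O(\log T)$ for a fixed finite set of bids and i.i.d. values with a known bounded density. Other work treats binary feedback [BGM+19], adversarial or non-stationary HOBs [HZF+20, HFY+25], unknown values [CCC+24], and contexts with budgets [FJWZ26]. We know of no earlier characterization for individual value sequences.

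Some of our tools are classical. Fixed-point complexities and margin conditions come from statistical learning [BBM05, MT99], and the cube-root rate is familiar from monotone estimation [Bir87]. We also use the envelope formula of [Mye81] and Assouad's method [Tsy09].

## 2 Problem Formulation and Main Results

### 2.1 Notation

Throughout, $T\ge2$, $\ell=1+\log_2T$ and $x_+=\max\{x,0\}$. The letters $c,C$ denote positive absolute constants that may change from line to line. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log T$.

### 2.2 Problem Setup

At time $t$ the bidder sees $v_t\in[0,1]$, bids $b_t\in[0,1]$, and earns $(v_t-b_t)\mathbb 1(b_t\ge m_t)$. The HOBs $m_t\in[0,1]$ are i.i.d. with unknown law $\mu$ and CDF $G$. Unless stated otherwise, she observes only $\max\{b_t,m_t\}$. With $R(u,b)=(u-b)G(b)$, define
$$
R_T(\pi;v)=\sum_{t=1}^T\Big(\max_{b\in[0,1]}R(v_t,b)-R(v_t,b_t)\Big),\qquad R_T^\star(v)=\inf_\pi\sup_G\ \mathbb E[R_T(\pi;v)].
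$$
The infimum is over randomized policies, which may depend on the entire sequence $v$.

**Definition 1 (Critical scale).** For $w\ge 0$ and $x>0$, let
$$
r_t=\#\{s\le t:v_s\le v_t\},\qquad D_t(w)=\#\{s\le t:|v_s-v_t|\le w\},
$$
$$
k_t(x)=\max\{k\in[1,\infty):D_t(x/k)\ge k\},\qquad \psi_t(x)=v_t^2\min\{1,k_t(x)/r_t\},
$$
and put $\Psi=\sum_{t=1}^T\psi_t$. The *critical scale* $\rho=\rho(v)$ is the positive solution of $\Psi(\rho)=\rho^2$. We set $\rho=0$ if $v=0$.

**Lemma 1.** *For all $x,w>0$:*

*(a) $\min\{D_t(w),x/w\}\le k_t(x)\le\max\{D_t(w),x/w\}$.*

*(b) $\psi_t(x)$ is non-decreasing in $x$, and $\psi_t(x)/x$ is non-increasing.*

*(c) If $v\ne0$, then $\rho$ exists, is unique, and lies between $x$ and $\Psi(x)/x$. Moreover, $\|v\|_\infty/\sqrt T\le\rho\le\|v\|_2$.*

### 2.3 Main Results

**Theorem 1 (One policy for all sequences).** *Algorithm 1, which is deterministic and takes only $T$ as input, satisfies for every $G$ and every $v\in[0,1]^T$*
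$$
\mathbb E[R_T(\pi;v)]\le C\rho(v)\log^2T+2 .
$$

**Theorem 2 (A lower bound for each sequence).** *For every $v\in[0,1]^T$,*
$$
R_T^\star(v)\ge \frac{c\,\rho(v)}{\log T}-1 .
$$

Since $\rho\le\sqrt T$, Theorem 1 contains the worst-case bound of [HZW20]. The feedback enters the answer only through the rank.

**Theorem 3 (Other feedback rules).** *Theorems 1 and 2 also hold, with suitably modified policies,*

- *under full information, where $m_t$ is always observed, with $r_t=t$;*
- *under reversed feedback, where $\mathbb 1(b_t\ge m_t)$ and $\min\{b_t,m_t\}$ are observed, with $r_t=\#\{s\le t:v_s\ge v_t\}$.*

We now evaluate the formula on three families of sequences.

**Corollary 1 (Monotone values).** *If $v$ is non-increasing, then $\rho(v)=\|v\|_2$. In particular, every non-increasing sequence in $[1/2,1]$ has $R_T^\star(v)=\widetilde\Theta(\sqrt T)$. If $v$ is non-decreasing, its critical scale is the same as under full information.*

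**Corollary 2 (Orders of a grid).** *Let $v$ be a permutation of the points $u_i=\frac12+\frac i{2T}$, $1\le i\le T$.*

1. *Under full information, $R_T^\star(v)=\widetilde\Theta(T^{1/3})$ for every order.*
2. *For a uniformly random order, $\mathbb E[R_T^\star(v)]=\widetilde\Theta(T^{1/3})$.*
3. *Let $q$ divide $T$. Suppose that, for $j=1,\dots,q$ in turn, the points with $i\equiv j \pmod q$ arrive in decreasing order. Then $R_T^\star(v)=\widetilde\Theta(T^{1/3}+\sqrt{T/q})$.*

The cases $q=1$ and $q=T$ are the decreasing and increasing orders.

**Corollary 3 (Random walk).** *Let $S_t$ be a simple random walk with $S_1=0$, independent of the HOBs. Let $h=1/(8\sqrt{T\log T})$, and let $v_t$ be $3/4+hS_t$ clipped to $[1/2,1]$. With the expectation also taken over the walk,*
$$
\inf_\pi\sup_G\ \mathbb E[R_T(\pi;v)]=\widetilde\Theta(T^{2/5}).
$$
*Under full information the same quantity is $\widetilde O(T^{1/3})$.*

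### 2.4 Organization

Sections 3, 4 and 5 prove Theorems 1, 2 and 3. The appendices state the standard facts we use and prove the corollaries and Lemmas 1 and 2.

## 3 Learning with an Arbitrary Sequence of Private Values

### 3.1 Main Idea: A Budget of Probability Mass

The following heuristic explains Definition 1 and is not used in the proofs. Suppose $k$ values near $u$ lie in a window of width $w=x/k$, and about $r\ge k$ rounds have values in or below this window. These are the rounds that provide free samples.

An atom of $\mu$ with mass $p$ is worth outbidding once the value exceeds some threshold. With $r$ samples, this threshold is known to accuracy $u/\sqrt{pr}$. The atom can therefore confuse the whole window if $p\approx u^2/(rw^2)$. It then costs $pw$ per round, or $px$ in total.

The mass spent per round is $p/k=u^2k/(rx^2)$. Hence $\Psi(x)=x^2$ says that the total mass spent is one, and at that point the total regret is $x$.

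### 3.2 An Algorithm: The Lowest Unrefuted Bid

We bid on the grid $\mathcal B=\{0,1/T,\dots,1\}$. Let $b^\star(u)$ be the smallest maximizer of $R(u,\cdot)$ on $\mathcal B$. Then $b^\star(u)\le u$. Also $b^\star$ is non-decreasing, because $R(u,b')-R(u,b)$ is non-decreasing in $u$ when $b'>b$.

For $a\in\mathcal B$, put
$$
N_t(a)=1+\#\{s<t:b_s\le a\},\qquad \varepsilon_t(a)=\sqrt{\gamma/N_t(a)},\qquad\gamma=2\log(3T^4).
$$
Let $A$ be either $[0,a]$ or $(a,a']$ with $a<a'\in\mathcal B$. Every round with $b_s\le a$ reveals whether $m_s\in A$. Let $\widehat\mu_t(A)$ be the frequency of $A$ in those rounds before time $t$, or $0$ if there are none. Define
$$
\underline\mu_t(A)=\Big(\sqrt{\widehat\mu_t(A)}-\varepsilon_t(a)\Big)_+^2,\qquad \overline\mu_t(A)=\Big(\sqrt{\widehat\mu_t(A)}+\varepsilon_t(a)\Big)^2 .
$$

**Lemma 2.** *There is an event $\mathcal E$ of probability at least $1-1/T$ on which, for all such $t,a,A$ and with $\varepsilon=\varepsilon_t(a)$,*
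$$
\mu(A)-4\varepsilon\sqrt{\mu(A)}\le\underline\mu_t(A)\le\mu(A)\le\overline\mu_t(A)\le\mu(A)+4\varepsilon\sqrt{\mu(A)}+4\varepsilon^2. \tag{1}
$$

Two grid bids $b<b'$ are compared through the identity
$$
R(u,b')-R(u,b)=(u-b)\,\mu((b,b'])-(b'-b)\,G(b'). \tag{2}
$$
We split $(b,b']$ wherever the sample size doubles. Start with $a_0=b$. Let $a_i$ be the first grid point after $a_{i-1}$ that equals $b'$ or satisfies $N_t(a_i)\ge2N_t(a_{i-1})$, and stop at $b'$. Since $1\le N_t\le T$, this gives at most $\ell$ pieces $A_i=(a_{i-1},a_i]$. We say that $b'$ *refutes* $b$ at time $t$ if
$$
(v_t-b)\sum_i\underline\mu_t(A_i)>(b'-b)\,\overline\mu_t([0,b']). \tag{3}
$$

> **Algorithm 1 (Lowest unrefuted bid).** For $t=1,\dots,T$:
> 1. Receive $v_t$. Let $f_t=\max\{b_s:s<t,\ v_s\le v_t\}$, with $f_t=0$ if there is no such $s$.
> 2. Bid the smallest $b_t\in\mathcal B$ with $b_t\ge f_t$ that no higher grid bid refutes.
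> 3. Observe $\max\{b_t,m_t\}$ and update the counts.

The bid $1$ is never refuted, so the policy is well defined. It runs in time polynomial in $T$ and never computes $\rho$.

### 3.3 Analysis of the Policy

Write $b_t^\star=b^\star(v_t)$ and $\mu_a=\mu((a,a+1/T])$. Let $\mathcal J_t$ be the set of grid points $a$ with $\min\{b_t,b_t^\star\}\le a<\max\{b_t,b_t^\star\}$. Define
$$
\Delta_t=R(v_t,b_t^\star)-R(v_t,b_t),\qquad \mathcal R=\sum_t\Delta_t,\qquad p_t=\sum_{a\in\mathcal J_t}\mu_a,\qquad\sigma_t^2=\sum_{a\in\mathcal J_t}\frac{\mu_a}{N_t(a)} .
$$
The first lemma bounds the regret of a round using only the mass between the chosen bid and the optimal one.

**Lemma 3.** *On $\mathcal E$, for every $t$, we have $b_t\le b_t^\star$ and $\Delta_t\le12\sqrt{2\gamma\ell}\;v_t\sigma_t$.*

*Proof.* If (3) holds, then $v_t>b$, and (1) and (2) give $R(v_t,b')>R(v_t,b)$. So $b_t^\star$ is not refuted. By induction and monotonicity of $b^\star$, we have $f_t\le b_t^\star$. Hence $b_t\le b_t^\star$.

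Assume $b_t<b_t^\star$, and split $(b_t,b_t^\star]$ into pieces $A_i$ as above. Put $\varepsilon=\varepsilon_t(b_t^\star)$ and $W=\sum_i\varepsilon_t(a_{i-1})\sqrt{\mu(A_i)}$. The count $N_t$ is non-decreasing, and it is less than $2N_t(a_{i-1})$ on $[a_{i-1},a_i)$. Together with Cauchy–Schwarz, this gives
$$
\varepsilon\sqrt{p_t}\le W\le\sqrt{2\gamma\ell}\,\sigma_t. \tag{4}
$$
Since $b_t^\star$ does not refute $b_t$, (1) and (2) yield
$$
\Delta_t\le4v_tW+(b_t^\star-b_t)\Big(4\varepsilon\sqrt{G(b_t^\star)}+4\varepsilon^2\Big).
$$
By (2) and $\Delta_t\ge0$, we have $(b_t^\star-b_t)G(b_t^\star)\le v_tp_t$. Also $b_t^\star-b_t\le v_t$. Thus $(b_t^\star-b_t)\sqrt{G(b_t^\star)}\le v_t\sqrt{p_t}$, and
$$
\Delta_t\le8v_tW+4v_t\varepsilon^2 .
$$
If $\varepsilon\le\sqrt{p_t}$, the right side is at most $12v_tW$. Otherwise (2) gives directly $\Delta_t\le v_tp_t\le v_t\varepsilon\sqrt{p_t}\le v_tW$. Now apply (4). ∎

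The next lemma takes the place of a margin condition. It says that bids can cheaply miss the optimal winning probability only where the values are crowded.

**Lemma 4.** *For every $G$, every $v\ne0$, and all bids $b_1,\dots,b_T\in\mathcal B$,*
$$
\sum_{t=1}^T\frac{p_t}{k_t(\rho)}\le C\log^2T+\frac{\mathcal R}{\rho}.
$$

*Proof.* For $a\in\mathcal B$, let $\theta_a=\sup\{u\in[0,1]:b^\star(u)\le a\}$, which is non-decreasing in $a$. Fix $b\in\mathcal B$ and consider the two functions
$$
u\mapsto R(u,b^\star(u))-R(u,b),\qquad u\mapsto\sum_{a\ge b}\mu_a(u-\theta_a)_++\sum_{a<b}\mu_a(\theta_a-u)_+ .
$$
Both are continuous and piecewise linear, with derivative $G(b^\star(u))-G(b)$ outside a finite set. At $u=\theta_b$ the first is nonnegative and the second vanishes. So the first dominates the second everywhere.

For $a\in\mathcal J_t$, we have $v_t\ge\theta_a$ if $a\ge b_t$, and $v_t\le\theta_a$ if $a<b_t$. Therefore
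$$
\Delta_t\ge\sum_{a\in\mathcal J_t}\mu_a|v_t-\theta_a|. \tag{5}
$$
Put $w_{t,a}=|v_t-\theta_a|+\rho/T$. By Lemma 1(a),
$$
\frac1{k_t(\rho)}\le\frac1{D_t(w_{t,a})}+\frac{w_{t,a}}\rho .
$$
Multiply by $\mu_a$, sum over $a\in\mathcal J_t$ and over $t$, and use (5):
$$
\sum_t\frac{p_t}{k_t(\rho)}\le\sum_a\mu_a\sum_t\frac1{D_t(w_{t,a})}+\frac{\mathcal R}\rho+1 .
$$

It remains to bound the inner sum for a fixed $a$. Group the rounds by $\lfloor\log_2w_{t,a}\rfloor$ and by whether $v_t\ge\theta_a$. By Lemma 1(c), the ratio of any two $w_{t,a}$ is at most $1+T\|v\|_\infty/\rho\le1+T^{3/2}$. So there are $O(\log T)$ groups.

Two rounds $s,t$ in one group satisfy $|v_s-v_t|=|w_{s,a}-w_{t,a}|\le w_{t,a}$. Hence the $i$-th round of a group has $D_t(w_{t,a})\ge i$, and each group contributes at most $1+\log T$. ∎

*Proof of Theorem 1.* We work on $\mathcal E$. If $v=0$, Lemma 3 gives $\mathcal R=0$, so assume $v\neq0$. We use two facts:
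$$
\sum_t\sigma_t^2\le1+\log T,\qquad\sigma_t^2\le\frac{p_t}{r_t}. \tag{6}
$$
The first holds because $N_t(a)$ increases by one whenever $a\in\mathcal J_t$. The second holds because $b_t\ge f_t$, so that $N_t(a)\ge r_t$ for all $a\ge b_t$.

Write $k_t=k_t(\rho)$. Considering the cases $k_t\ge r_t$ and $k_t<r_t$ separately, (6) gives
$$
v_t^2\sigma_t^2\le\psi_t(\rho)\,\big(\sigma_t^2+p_t/k_t\big).
$$
By Cauchy–Schwarz, $\Psi(\rho)=\rho^2$, (6) and Lemma 4,
$$
\sum_tv_t\sigma_t\le\rho\sqrt{C\log^2T+\mathcal R/\rho}. \tag{7}
$$
By Lemma 3, the ratio $z=\mathcal R/\rho$ thus satisfies $z^2\le C\log^2T\,(\log^2T+z)$. It follows that $z\le C\log^2T$.

Rounding an optimal bid up to the grid loses at most $1/T$ per round. Each round has regret at most one, so the complement of $\mathcal E$ contributes at most one in expectation. These two terms give the additive $2$. ∎

## 4 A Lower Bound for Every Sequence of Private Values

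We first show how to make any separated family of value windows hard at once. We then select the windows from the sequence.

### 4.1 A Family of Hard HOB Distributions

**Lemma 5.** *Let $w>0$, and let $y_1<\dots<y_M$ lie in $[30w,1]$ with gaps at least $30w$. Put $I_j=[y_j-w,y_j+w]$, and let $p_j>0$ satisfy $\sum_jp_j\le1/4$. There is a prior on $G$, depending only on $(w,y,p)$, with the following property. For any $v$ and any times $\tau_j\le T$, put*
$$
d_j=\#\{t\le\tau_j:v_t\in I_j\},\qquad n_j=\#\{t\le\tau_j:v_t\le y_j+w\}.
$$
*If $250\,n_jp_jw^2\le y_j^2$ for all $j$, then every policy has Bayes regret at least $\frac w{16e}\sum_jp_jd_j$ on $v$.*

*Proof.* **Construction.** Let $\theta_j=y_j-2w$. The base distribution has mass $q_0=1-2\sum_jp_j\ge1/2$ at $z_0=0$, and mass $p_j$ at each of $z_{2j-1}$ and $z_{2j}$. The locations are defined by
$$
q_i=q_{i-1}+p_j,\qquad q_iz_i=q_{i-1}z_{i-1}+p_j\theta_j,\qquad i\in\{2j-1,2j\}.
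$$
Thus $z_i$ is a weighted average of $0,\theta_1,\dots,\theta_j$ with weight at least $1/2$ on $0$. It is also a weighted average of $z_{i-1}$ and $\theta_j$. Hence $z_{i-1}<z_i\le\theta_j/2<1$.

Draw $\xi$ uniformly from $\{0,1\}^M$. For each $j$, move mass $\xi_j\delta_jp_j$ from $z_{2j}$ to $z_{2j-1}$, where
$$
\delta_j=\frac{6w}{\theta_j-z_{2j-1}}\le\frac{13w}{y_j}<\frac12 .
$$

**The regret splits over $j$.** Direct computation gives
$$
\begin{aligned}
R(u,z_{2j-1})-R(u,z_{2j-2})&=p_j\big[(1+\xi_j\delta_j)(u-\theta_j)+6w\xi_j\big],\\
R(u,z_{2j})-R(u,z_{2j-1})&=p_j\big[(1-\xi_j\delta_j)(u-\theta_j)-6w\xi_j\big].
\end{aligned}
$$
Write these as $R(u,z_i)-R(u,z_{i-1})=g_i(u-\vartheta_i)$, where $g_i\ge p_j/2$. If $\xi_j=0$, both thresholds equal $\theta_j$. If $\xi_j=1$, then
$$
\vartheta_{2j-1}\in[\theta_j-6w,\ \theta_j-4w],\qquad\vartheta_{2j}\in[\theta_j+6w,\ \theta_j+12w]. \tag{8}
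$$
In all cases $\vartheta_i$ is non-decreasing in $i$, so the best atom earns $R(u,0)+\sum_ig_i(u-\vartheta_i)_+$. Lowering a bid to the largest atom not exceeding it cannot reduce its reward. The regret of any bid $b$ at value $u$ is therefore at least
$$
\sum_{i=1}^{2M}g_i\big[(u-\vartheta_i)_+\mathbb 1(b<z_i)+(\vartheta_i-u)_+\mathbb 1(b\ge z_i)\big]. \tag{9}
$$
Say that $b$ *probes* $j$ if $b<z_{2j}$. The term $i=2j$ of (9) is at least $p_jw/2$ in each of the following cases, which we call *errors on $j$*:

- $\xi_j=0$, $u\ge y_j-w$, and $b$ probes $j$;
- $\xi_j=1$, $u\in I_j$, and $b$ does not probe $j$.

**Errors are unavoidable.** Fix $j$ and all other coordinates of $\xi$. Let $P_0,P_1$ be the laws of the history up to time $\tau_j$ when $\xi_j=0,1$. Let $X$ count the rounds $t\le\tau_j$ that have $v_t\ge y_j-w$ and probe $j$. There are at least $X$ errors under $P_0$, and at least $(d_j-X)_+$ under $P_1$. We claim that
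$$
\mathbb E_0X+\mathbb E_1(d_j-X)_+\ge\frac{d_j}{4e}. \tag{10}
$$
This is clear if $\mathbb E_0X>d_j$. Otherwise, the expected number of rounds up to $\tau_j$ that probe $j$ under $P_0$ is at most
$$
d_j+\#\{t\le\tau_j:v_t<y_j-w\}=n_j .
$$
If a bid does not probe $j$, the law of its feedback does not depend on $\xi_j$. If it does, data processing bounds the KL divergence of its feedback by
$$
-p_j\log(1-\delta_j^2)\le\tfrac43p_j\delta_j^2\le250\,p_jw^2/y_j^2 .
$$
The chain rule gives $D_{\rm KL}(P_0\|P_1)\le1$. By Lemma 7, $P_0(X\ge d_j/2)+P_1(X<d_j/2)\ge1/(2e)$, which proves (10).

Averaging over $\xi$, the expected number of errors on $j$ is at least $d_j/(8e)$. Each costs $p_jw/2$, and these costs add over $j$ by (9). ∎

### 4.2 Selecting the Windows

*Proof of Theorem 2.* We may assume $\rho\ge28800$, since otherwise the claim is trivial for small $c$. Write $\psi_t=\psi_t(\rho)$. For each power of two $k\in[1,T]$, let
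$$
\mathcal T_k=\{t:k\le k_t(\rho)<2k\},\qquad w_k=\rho/k .
$$
An interval of length $w_k/2$ contains $v_t$ for fewer than $2k$ rounds $t\in\mathcal T_k$. Indeed, the $2k$-th such round would have $k_t(\rho)\ge2k$ by Lemma 1(a). So each cell $[30iw_k,30(i+1)w_k)$, $i\ge0$, contains the values of at most $120k$ rounds of $\mathcal T_k$.

We first discard the cells with $i=0$. Their total contribution to $\Psi(\rho)=\rho^2$ is at most
$$
\sum_k120k\min\{1,(30\rho/k)^2\}\le14400\rho\le\rho^2/2 .
$$
Hence, for some $k$, the remaining rounds of $\mathcal T_k$ contribute at least $\rho^2/(2\ell)$. Fix this $k$ and let $w=w_k$.

In each occupied cell with $i\ge1$, choose a round of $\mathcal T_k$ with the largest $\psi_t$. Keep either the even or the odd cells, whichever gives the larger sum. We obtain rounds $t_1,\dots,t_M$ whose values $y_j=v_{t_j}$ are spaced as Lemma 5 requires, and
$$
\sum_j\psi_{t_j}\ge\frac{\rho^2}{480\,k\ell}. \tag{11}
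$$

Since $k_{t_j}(\rho)\ge k$, at least $k$ values fall in $I_j$ by time $t_j$. Let $\tau_j\le t_j$ be the time of the $k$-th. Then $d_j=k$ and $n_j\le r_{t_j}+k$, so
$$
\psi_{t_j}\le y_j^2\min\Big\{1,\frac{2k}{r_{t_j}}\Big\}\le\frac{3ky_j^2}{r_{t_j}+k}\le\frac{3ky_j^2}{n_j}.
$$
By (11) and $kw=\rho$, the numbers $y_j^2/(250n_jw^2)$ sum to at least $1/(360000\,\ell)$. Scale them down to numbers $p_j$ with exactly this sum. Lemma 5 now gives
$$
R_T^\star(v)\ge\frac{wk}{16e}\sum_jp_j\ge\frac{c\rho}{\log T}.\qquad∎
$$

## 5 Extensions and Discussions

The next two subsections prove Theorem 3. In each, $\rho$ is defined with the corresponding rank. Lemmas 1 and 4 use only $1\le r_t\le T$, so they continue to hold.

### 5.1 Full-information Feedback

For the upper bound, let Algorithm 1 use all past rounds, so that $N_t(a)=t$. Lemmas 2 and 3 are unchanged. Since $\sigma_t^2=p_t/t$, (6) holds with $r_t=t$, and the rest of the proof is the same.

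For the lower bound, take $n_j=\tau_j$ in Lemma 5. This bounds the number of rounds that contribute to the KL divergence. In Section 4.2 we then have $n_j\le t_j=r_{t_j}$, which suffices.

### 5.2 Reversed One-sided Feedback

**Lower bound.** In Lemma 5, take $\theta_j=y_j+2w$ and $n_j=\#\{t\le\tau_j:v_t\ge y_j-w\}$. Say that $b$ probes $j$ if $b\ge z_{2j-1}$. Other bids reveal nothing about $\xi_j$. By (8), the term $i=2j-1$ of (9) is at least $p_jw/2$ in two cases:

- $\xi_j=0$, $u\le y_j+w$, and $b$ probes $j$;
- $\xi_j=1$, $u\in I_j$, and $b$ does not probe $j$.

Let $X$ count the probing rounds $t\le\tau_j$ with $v_t\le y_j+w$. Then (10) follows as before. Section 4.2 is unchanged, since $n_j\le r_{t_j}+k$ still holds.

**Policy.** The upper bound is not symmetric. The bidder now needs *upper* confidence bounds on rarely observed intervals, and the term $4\varepsilon^2$ in (1) matters. We control it with some forced exploration.

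Let $N_t(a)=1+\#\{s<t:b_s\ge a\}$. Estimate each interval with right endpoint $a$ from these rounds, using the radius $\varepsilon_t(a)=\sqrt{\gamma/N_t(a)}$. Lemma 2 holds with the same proof. Split $(b',b]$ from right to left wherever $N_t$ doubles. For $b'<b\le v_t$, say that $b'$ refutes $b$ if
$$
(b-b')\,\underline\mu_t([0,b'])>(v_t-b)\sum_i\overline\mu_t(A_i).
$$
If $v_t<1/T$, bid $0$, which equals $b_t^\star$. Otherwise, let $\bar v_t$ be the power of two with $\bar v_t/2<v_t\le\bar v_t$. Let $\rho_t$ be the critical scale of $(v_1,\dots,v_t)$, and put $\kappa_t=\rho_t/\bar v_t$.

- *Exploration round.* If fewer than $\kappa_t$ earlier exploration rounds had the same $\bar v_t$, bid the largest grid point not exceeding $\bar v_t$.
- *Ordinary round.* Otherwise, bid the largest unrefuted grid point that is at most $v_t$ and at most every earlier $b_s$ with $v_s\ge v_t$.

**Analysis.** We work on $\mathcal E$ and may assume $v\neq0$. Induction gives $b_t\ge b_t^\star$. By Lemma 1, with $\rho_0=0$,
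$$
\rho_t\ge\rho_{t-1},\qquad\psi_t(\rho_t)\le\rho_t^2-\rho_{t-1}^2\quad\text{when }v_t>0. \tag{12}
$$
There are at most $\ell$ possible scales $\bar v$. Each has at most $\rho/\bar v+1$ exploration rounds, and each such round costs at most $\bar v$. So exploration costs at most $\ell\rho+\sum\bar v$, where the sum is over the scales that occur.

We check that $\sum\bar v\le4\rho$. The first round attaining $\|v\|_\infty$ has $r_t=1$, so $\rho\ge\|v\|_\infty$. The scales are distinct powers of two below $2\|v\|_\infty$, which gives the claim.

In an ordinary round, $N_t(b_t)\ge\max\{r_t,\kappa_t\}$. Set $\sigma_t^2=\sum_{a\in\mathcal J_t}\mu_a/N_t(a+1/T)$ in these rounds, and $\sigma_t=0$ in all others. Then (6) holds, and hence so does (7).

Consider an ordinary round with $b_t>b_t^\star$. Define $W$ as in Lemma 3, using the radii of the new pieces, and let $\varepsilon=\varepsilon_t(b_t^\star)$. Then (4) holds. Since $b_t^\star$ does not refute $b_t$,
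$$
\Delta_t\le4\varepsilon(b_t-b_t^\star)\sqrt{G(b_t^\star)}+4v_tW+4v_t\ell\,\varepsilon_t(b_t)^2 .
$$
Here $\Delta_t=(b_t-b_t^\star)G(b_t^\star)-(v_t-b_t)p_t$, so $(b_t-b_t^\star)^2G(b_t^\star)\le v_t\Delta_t+v_t^2p_t$. The first term on the right is therefore at most $\Delta_t/2+8v_t\varepsilon^2+4v_tW$. This yields
$$
\Delta_t\le16\sqrt{2\gamma\ell}\,v_t\sigma_t+24\gamma\ell\,\frac{v_t}{N_t(b_t)} .
$$
At least $\kappa_t$ earlier values lie within $\bar v_t$ of $v_t$, so $k_t(\rho_t)\ge\kappa_t$. By (12),
$$
\frac{v_t}{N_t(b_t)}\le\frac{v_t}{\kappa_t}\min\Big\{1,\frac{\kappa_t}{r_t}\Big\}\le\frac{2\psi_t(\rho_t)}{\rho_t}\le4(\rho_t-\rho_{t-1}).
$$
Summing over $t$ and using (7), the ratio $z=\mathcal R/\rho$ satisfies
$$
z\le C\log^2T+C\log T\sqrt{\log^2T+z}.
$$
Thus $z\le C\log^2T$, and we conclude as in Theorem 1. ∎

The two one-sided rules have the same worst-case rate [HZW20], but on a given sequence either can be polynomially better. The decreasing grid has regret $\widetilde\Theta(T^{1/2})$ under winning-bid feedback and $\widetilde\Theta(T^{1/3})$ under reversed feedback. For the increasing grid the two rates are exchanged.

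### 5.3 Concluding Remarks and Open Problems

The difficulty of a value sequence is determined by how crowded each value is and how many earlier values lie below it. Knowing the sequence in advance improves the minimax regret by at most logarithmic factors and an additive constant.

Our upper and lower bounds differ by a factor of order $\log^3T$. We do not know whether one online policy can be within a constant factor of $R_T^\star(v)+1$ for all $v$. Our hard HOB distributions are also discrete, and it would be interesting to find the corresponding formula for log-concave or smooth ones.

## Appendix A. Auxiliary Lemmas

**Lemma 6.** *If $n\widehat p\sim\mathsf B(n,p)$ and $L>0$, then $\mathbb P(|\sqrt{\widehat p}-\sqrt p|>\sqrt{L/n})\le2e^{-L}$.*

This follows from the Chernoff bound and $D_{\rm KL}(\mathsf{Bern}(q)\|\mathsf{Bern}(p))\ge(\sqrt q-\sqrt p)^2$.

**Lemma 7** ([Tsy09, Lemma 2.6]). *For every event $A$, $P(A)+Q(A^c)\ge\frac12\exp(-D_{\rm KL}(P\|Q))$.*

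**Lemma 8** (Sparre Andersen; [Fel71, Section XII.8]). *Let $X$ be a simple random walk with $X_0=0$. The probability that exactly $i$ of $X_1,\dots,X_n$ are positive equals*
$$
\mathbb P(X_1,\dots,X_i>0)\,\mathbb P(X_1,\dots,X_{n-i}\le0).
$$
*By the reflection principle, this is at most $C/\sqrt{(i+1)(n-i+1)}$.*

## Appendix B. Proofs of the Corollaries

### B.1 Proof of Corollary 1

If $v$ is non-increasing, then $r_t=D_t(0)\le k_t(x)$, so $\Psi\equiv\|v\|_2^2$. If $v$ is non-decreasing, then $r_t=t$. ∎

### B.2 Proof of Corollary 2

We first show that $\rho\ge T^{1/3}/32$ for every order and every feedback rule. Let $x=T^{1/3}$ and $B=\lfloor T^{2/3}\rfloor$. Form $\lfloor T/B\rfloor$ disjoint blocks of $B$ consecutive grid points. By Lemma 1(a) with $w=B/(2T)$, the $i$-th arrival in a block has $k_t(x)\ge i$, and hence $\psi_t(x)\ge i/(4T)$. So $\Psi(x)\ge B/16\ge x^2/32$, and Lemma 1(c) gives the claim.

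For the upper bounds, note that $D_t(w)\le1+4Tw$ and $\rho\ge v_1\ge1/2$. Hence $k_t(\rho)\le1+2\sqrt{T\rho}\le3\sqrt{T\rho}$, and
$$
\rho^2\le\sum_t\min\big\{1,\ 3\sqrt{T\rho}/r_t\big\}. \tag{13}
$$
In particular, $\rho\le T^{1/3}(3\sum_t1/r_t)^{2/3}$. Taking $r_t=t$ proves part 1.

In a random order, $r_t$ is uniform on $\{1,\dots,t\}$, so $\mathbb E\sum_t1/r_t\le(1+\log T)^2$. Jensen's inequality gives part 2.

In part 3, the $i$-th smallest point of sweep $j$ has $r_t=1+(j-1)i$. The first sweep gives $\rho^2\ge T/(4q)$. On the other hand, (13) gives $\rho^2\le T/q+3\sqrt{T\rho}\,(1+\log T)^2$. Together with $\rho\ge T^{1/3}/32$, these bounds prove part 3. ∎

### B.3 Proof of Corollary 3

**Upper bounds.** By the maximal Hoeffding inequality, clipping occurs with probability at most $2/T^2$. Fix $t$, and extend $X_i=S_{t-i}-S_t$, $0\le i<t$, to an infinite simple random walk. If there is no clipping, then
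$$
r_t=\#\{i<t:X_i\le0\},\qquad D_t(h\lambda)=\#\{i<t:|X_i|\le\lambda\}.
$$

Fix integers $|z|\le T$ and $1\le n\le T$, and let $H=|z|+2\lceil\sqrt n\rceil$. An excursion from $z$ reaches $z-H$ with probability $1/(2H)$. By Kolmogorov's inequality, it then stays below $\min\{z,0\}$ for $n$ more steps with probability at least $3/4$.

By a union bound, the following holds for all such $z,n$ outside an event of probability $O(T^{-2})$: one of the first $\lceil11H\log T\rceil$ excursions from $z$ has more than $n$ negative positions. For $n=r_t$, that excursion cannot be complete by index $t-1$. So $z$ is visited at most $C(|z|+\sqrt{r_t})\log T$ times, and
$$
D_t(h\lambda)\le C\lambda(\lambda+\sqrt{r_t})\log T\qquad\text{for all }\lambda\ge1 .
$$
This bound remains true if $r_t$ is replaced by the larger full-information rank $t$.

Let $x\ge1$ and $A=x/h\ge\sqrt T$. When $r_t\ge A^{2/3}$, apply Lemma 1(a) with $w=h\lambda$ and $\lambda=A^{1/2}r_t^{-1/4}\in[1,\sqrt{r_t}]$. For either rank, we obtain
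$$
\psi_t(x)\le C\log T\cdot\min\{1,A^{1/2}r_t^{-3/4}\}.
$$
The exceptional events add $O(1)$ to $\mathbb E\Psi(x)$.

Under winning-bid feedback, Lemma 8 gives $\sum_t\mathbb P(r_t=n,\text{ no clipping})\le C\sqrt{T/n}$. Therefore
$$
\mathbb E\Psi(x)\le C\sqrt T\log T\sum_{n\ge1}n^{-1/2}\min\{1,A^{1/2}n^{-3/4}\}\le C\sqrt T\,A^{1/3}\log T .
$$
At $x=T^{2/5}$ this is $\widetilde O(x^2)$.

Under full information, $\mathbb E\Psi(x)\le CA^{1/2}T^{1/4}\log T$, which is $\widetilde O(x^2)$ at $x=T^{1/3}$. In both cases Lemma 1(c) gives $\mathbb E\rho\le x+\mathbb E\Psi(x)/x=\widetilde O(x)$. Theorems 1 and 3 give the upper bounds.

**Lower bound.** Here $G$ must not depend on the walk, so we use Lemma 5 directly. Let $T$ be large, and put
$$
\lambda=\lceil T^{3/10}\rceil,\qquad w=h\lambda,\qquad M=\lfloor\sqrt T/(30\lambda)\rfloor,\qquad p_j=T^{-1/5}/100 .
$$
Take the centers $3/4-30iw$, $1\le i\le M$, listed in increasing order. All windows lie in $(1/2,3/4)$, and $c\le\sum_jp_j\le1/4$.

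Let $\tau_j$ be $\lambda^2-1$ steps after the values first enter $I_j$, truncated at $T$. Then $n_j\le\lambda^2$, so $250n_jp_jw^2=O(1/\log T)\le y_j^2$ for every path.

With probability at least $c$, the walk reaches $-\lceil\sqrt T\rceil$ by time $T/2$, and so enters $I_j$ by then. It enters at the top endpoint. By symmetry and Chebyshev's inequality, each of the $\lambda^2$ values starting from the entry time lies in $I_j$ with probability at least $3/8$. Thus $\mathbb Ed_j\ge c\lambda^2$.

The prior in Lemma 5 does not depend on the path. Applying the lemma to each path and averaging gives Bayes regret at least $cw\lambda^2\ge cT^{2/5}/\sqrt{\log T}$. ∎

## Appendix C. Proofs of the Remaining Lemmas

### C.1 Proof of Lemma 1

The maximum defining $k_t$ exists because $k\mapsto D_t(x/k)$ is non-increasing, left-continuous, and between $1$ and $t$.

(a) For $k=\min\{D_t(w),x/w\}$, we have $D_t(x/k)\ge D_t(w)\ge k$, so $k_t(x)\ge k$. If $k_t(x)>x/w$, then $k_t(x)\le D_t(x/k_t(x))\le D_t(w)$.

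(b) Clearly $k_t$ is non-decreasing. For $x\le x'$, part (a) with $w=x'/k_t(x')$ gives $k_t(x)\ge(x/x')k_t(x')$. Both properties pass to $\psi_t$.

(c) By (b), $\Psi$ is continuous, and $\Psi(x)/x$ is positive and non-increasing. So $\Psi(x)/x=x$ has exactly one solution $\rho$. If $x\le\rho$, then $\Psi(x)/x\ge\rho$. If $x\ge\rho$, then $\Psi(x)/x\le\rho$. The final bounds follow from $v_t^2/T\le\psi_t\le v_t^2$. ∎

### C.2 Proof of Lemma 2

Fix $a$. Whether $b_s\le a$ is decided before $m_s$ is drawn. So the HOBs of these rounds form an initial segment of an i.i.d. sequence with law $\mu$.

Apply Lemma 6 with $L=\gamma/2$ to each sample size $n\le T$ and each of the $(T+1)(T+2)/2$ sets $A$. The total failure probability is at most $3T^3e^{-\gamma/2}=1/T$. Since $\gamma/(2n)\le\gamma/(n+1)$, on the remaining event
$$
\Big|\sqrt{\widehat\mu_t(A)}-\sqrt{\mu(A)}\Big|\le\varepsilon_t(a).
$$
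This also holds when there are no samples, because $\gamma\ge1$. Squaring and using $(y-z)_+^2\ge y^2-2yz$ for $y,z\ge0$ gives (1). ∎
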